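# A Short Proof of Bootstrap Consistency in Measure for Fixed Design Kernel Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim (1993) stated that the residual bootstrap reproduces the normal limit of a kernel regression estimate at almost every point, given an $L^1$-consistent estimate of the second derivative and a consistent residual variance. We show that this statement, read literally, is false, and we give a short proof of its corrected form. For every kernel of bounded variation, Kim's hypotheses give convergence in measure, and the proof identifies exactly the points at which pointwise convergence holds. Bounded variation can be replaced by a condition on the weights which Kim's statement itself implies. The argument rests on one bound for the slope of the error of the initial estimate. It uses neither a limit theorem for triangular arrays nor the Mallows metric.

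**KEYWORDS:** Kernel regression, fixed design, residual bootstrap, characteristic function, convergence in measure.

## 1. INTRODUCTION

Suppose that a function $\theta$ on $[0,1]$ is observed through

$$Y_i=\theta(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

where $\epsilon_1,\epsilon_2,\dots$ is an i.i.d. sequence with mean $0$ and variance $\sigma^2<\infty$. The estimate of Nadaraya (1964) and Watson (1964), with kernel $K$ and bandwidth $h$, is

$$\hat\theta_n(x:h)=\frac{\sum_i K((x-x_i)/h)\,Y_i}{\sum_i K((x-x_i)/h)}. \tag{1.2}$$

Härdle and Bowman (1988), Faraway (1990) and Kim (1993) resampled residuals in order to choose $h$. Kim's theorem asserts that, for $h=cn^{-1/5}$, the normalized error of (1.2) and its bootstrap version have the same normal limit at almost every $x$.

We know of two routes to such a result. Kim computes the bootstrap bias by a Taylor expansion and appeals to a central limit theorem for triangular arrays (Araujo and Giné (1980)), leaving its conditions to the reader. The other route uses the Mallows metric. It is due to Bickel and Freedman (1981) and Freedman (1981), and Härdle and Bowman applied it to a recentered kernel estimate. There one proves that the residuals approach the errors in mean square, deduces that their empirical distribution converges in the metric, and transfers this to weighted sums by coupling. A central limit theorem for the original estimate then identifies the limit.

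We show that a much cruder fact suffices: the centered residuals differ from the errors by a *bounded* amount. With this bound, the textbook characteristic function proof of the i.i.d. central limit theorem treats the estimate and its bootstrap version together. We never need to prove that the initial estimate, the residuals or their empirical distribution converge. For the bias we use Taylor's formula, as Kim does.

The printed theorem needs two corrections. First, "almost every $x$" must become "in measure", or be restricted to subsequences. Otherwise the conclusion can fail at every interior point, even for the Epanechnikov kernel. Second, the kernel needs some regularity. Bounded variation is enough, and the weaker condition that we actually use is necessary for the printed conclusion. Section 2 contains the whole proof. Section 3 serves only to show that neither correction can be avoided.

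## 2. CONSISTENCY OF THE RESIDUAL BOOTSTRAP

We first find the limit of (1.2), allowing the error distribution to vary with $n$, and then apply the result to resampled residuals. The following conditions are in force from now on.

**[Assumptions]**

**A.1** $h=cn^{-1/5}$ for a fixed $c>0$.

**A.2** $K$ is a symmetric probability density vanishing outside $[-A,A]$, and $R=\int K^2(t)\,dt$ is finite.

**A.3** $\theta$ is twice differentiable on $[0,1]$.

These are Kim's conditions, with the finiteness of $R$ made explicit. Put $K_2=\int t^2K(t)\,dt$ and $\mu(x)=K_2\theta''(x)/2$. The limit in question is

$$N_x=N\big(c^2\mu(x),\ \sigma^2R/c\big).$$

### 2.1 Asymptotics of the estimate

For $x\in(0,1)$, write $u_i=(x_i-x)/h$ and $a_i=n^{2/5}K(u_i)/\sum_jK(u_j)$. The weights $a_i$ are nonnegative, sum to $n^{2/5}=c^2/h^2$, and vanish unless $|x_i-x|\le Ah$. The normalized error is

$$Z_n(x:c)=n^{2/5}\{\hat\theta_n(x:h)-\theta(x)\}=\sum_i a_i\{\theta(x_i)-\theta(x)+\epsilon_i\}. \tag{2.1}$$

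Call $x$ *regular* if the weights are defined for all large $n$ and

$$\max_i a_i\to0,\qquad \sum_i a_i^2\to \frac Rc,\qquad \sum_i a_i(x_i-x)\to0,\qquad \sum_i a_i(x_i-x)^2\to c^2K_2. \tag{2.2}$$

**Lemma 1.** *If $K$ has bounded variation, every $x\in(0,1)$ is regular.*

**Proof.** For large $n$, the $u_i$ form a grid of mesh $1/(nh)$ extending beyond both ends of $[-A,A]$. The error of a Riemann sum is at most the mesh times the total variation. Hence

$$\sum_i f(u_i)=nh\int f(u)\,du+O(1)$$

for $f(u)=K(u),\ K^2(u),\ uK(u),\ u^2K(u)$, whose integrals are $1,R,0,K_2$. Since $K$ is bounded, the four quantities in (2.2) are $O(n^{-2/5})$, $R/c+o(1)$, $O(n^{-3/5})$ and $c^2K_2+o(1)$. ∎

Asymptotic normality of kernel regression estimates goes back to Rosenblatt (1969). We prove it in the following form.

**Proposition 1.** *For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d. with mean $0$, finite variance and characteristic function $\varphi_n$. Suppose that*

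$$\varphi_n''(s_n)\to-\sigma^2\quad\text{whenever } s_n\to0. \tag{2.3}$$

*Then, at every regular $x$,*

$$\sum_i a_i\{\theta(x_i)-\theta(x)+\xi_{ni}\}\xrightarrow{d}N_x .$$

*In particular, $Z_n(x:c)\xrightarrow{d}N_x$.*

**Proof.** By A.3, uniformly for $|x_i-x|\le Ah$,

$$\theta(x_i)-\theta(x)=\theta'(x)(x_i-x)+\{\tfrac12\theta''(x)+o(1)\}(x_i-x)^2 .$$

So (2.2) gives $\sum_i a_i\{\theta(x_i)-\theta(x)\}\to c^2\mu(x)$.

Fix $t$. By (2.3), $\varphi_n''(s)=-\sigma^2+o(1)$ uniformly for $|s|\le|t|\max_i a_i$. Since $\varphi_n(0)=1$ and $\varphi_n'(0)=0$, we have, uniformly in $i$,

$$\varphi_n(ta_i)=1-\tfrac12\{\sigma^2+o(1)\}t^2a_i^2=\exp\big[-\tfrac12\{\sigma^2+o(1)\}t^2a_i^2\big].$$

The product over $i$ tends to $\exp\{-\sigma^2Rt^2/(2c)\}$, and Lévy's continuity theorem gives the limit. For $\xi_{ni}=\epsilon_i$, the function $\varphi_n''$ is continuous, does not depend on $n$, and equals $-\sigma^2$ at $0$, so (2.3) holds. ∎

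### 2.2 Resampling scheme

Let $\hat\theta_n$ be a twice differentiable initial estimate, with error $g_n=\hat\theta_n-\theta$. Its residuals are $\tilde\epsilon_i=Y_i-\hat\theta_n(x_i)=\epsilon_i-g_n(x_i)$. Put

$$\hat\epsilon_i=\tilde\epsilon_i-\frac1n\sum_j\tilde\epsilon_j,\qquad \hat\sigma_n^2=\frac1n\sum_i\hat\epsilon_i^2,\qquad \eta_n=\int_0^1|g_n''(t)|\,dt .$$

Kim's condition $\hat\theta_n\in S(\theta)$, which enters the theorem through the lemma preceding it, is the following.

**A.4** With probability one, $\eta_n\to0$ and $\hat\sigma_n^2\to\sigma^2$.

An everywhere differentiable function with integrable derivative is an indefinite integral of that derivative (Rudin (1987), Theorem 7.21). This applies to $g_n'$ as soon as $\eta_n<\infty$.

Draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the $\hat\epsilon_i$, and let $\hat\theta_n^*(x:h)$ be (1.2) computed from $Y_i^*=\hat\theta_n(x_i)+\epsilon_i^*$. The bootstrap version of (2.1) is

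$$Z_n^*(x:c)=n^{2/5}\{\hat\theta_n^*(x:h)-\hat\theta_n(x)\}=\sum_i a_i\{\theta(x_i)-\theta(x)+\epsilon_i^*\}+D_n(x), \tag{2.4}$$

where

$$D_n(x)=\sum_i a_i\{g_n(x_i)-g_n(x)\}.$$

Distributions of starred quantities are always conditional on the data, so $D_n(x)$ acts as a constant shift.

### 2.3 Consistency

The key step is the following bound.

**Lemma 2.** *Under A.4, with probability one there is an integer $C$ such that, for all large $n$,*

$$\sup_{[0,1]}|g_n'|\le C\qquad\text{and}\qquad \max_i|\hat\epsilon_i-\epsilon_i|\le C .$$

**Proof.** The empirical standard deviation $\operatorname{sd}(v_i)=\{\sum_{i,j}(v_i-v_j)^2/(2n^2)\}^{1/2}$ is a seminorm on $\mathbb R^n$. Let $m_n=\min|g_n'|$. By the mean value theorem, $|g_n(x_i)-g_n(x_j)|\ge m_n|x_i-x_j|$. Since $g_n(x_i)=\epsilon_i-\tilde\epsilon_i$,

$$m_n\operatorname{sd}(x_i)\le\operatorname{sd}(g_n(x_i))\le\operatorname{sd}(\epsilon_i)+\hat\sigma_n\to2\sigma$$

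by the strong law and A.4. As $\operatorname{sd}(x_i)\to12^{-1/2}$, it follows that $\sup|g_n'|\le m_n+\eta_n=O(1)$. Finally,

$$|\hat\epsilon_i-\epsilon_i|=\Big|\frac1n\sum_j\{\epsilon_j+g_n(x_i)-g_n(x_j)\}\Big|\le\Big|\frac1n\sum_j\epsilon_j\Big|+\sup|g_n'|=O(1).\qquad∎$$

Let $\Delta_n(x)$ be the Lévy distance between the distribution of $Z_n^*(x:c)$ and $N_x$, with $\Delta_n(x)=1$ if the weights are undefined. This distance metrizes convergence in distribution and is at most $1$. A shift by $b$ moves a distribution by at most $|b|$. Extend $g_n''$ by zero outside $[0,1]$, and put

$$r_n(x)=\frac1{2Ah}\int_{x-Ah}^{x+Ah}|g_n''(t)|\,dt .$$

**Theorem.** *Under A.1–A.4, the following hold with probability one.*

*(a) At every regular $x$,*

$$Z_n^*(x:c)-D_n(x)\xrightarrow{d}N_x\qquad\text{and}\qquad |D_n(x)|\le2A^2c^2r_n(x)+o(1).$$

*At such a point, $Z_n^*(x:c)\xrightarrow{d}N_x$ if and only if $D_n(x)\to0$.*

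*(b) If almost every $x$ is regular, and in particular if $K$ has bounded variation, then*

$$\int_0^1\Delta_n(x)\,dx\to0 .$$

*That is, $Z_n^*(x:c)\xrightarrow{d}N_x$ in measure with respect to $x$. Equivalently, every subsequence has a further subsequence along which the convergence holds at almost every $x$.*

**Proof.** (a) Let $\rho_k(y)=y^2\min(2,y/k)$, an increasing function of $y\ge0$. Fix an outcome for which A.4 and Lemma 2 hold, and for which the strong law holds for $\rho_k(|\epsilon_j|+l)$ for all positive integers $k,l$. Such outcomes have probability one.

The $\epsilon_i^*$ have mean zero. Their characteristic function satisfies $\varphi_n''(s)=-n^{-1}\sum_j\hat\epsilon_j^2e^{\mathrm is\hat\epsilon_j}$. Let $s_n\to0$ and fix $k$. For large $n$ we have $|s_n|\le1/k$, so Lemma 2 and the inequality $|e^{\mathrm iy}-1|\le\min(2,|y|)$ give

$$|\varphi_n''(s_n)+\hat\sigma_n^2|\le\frac1n\sum_j\rho_k(|\epsilon_j|+C)\longrightarrow E\rho_k(|\epsilon_1|+C),$$

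where $C$ is held fixed in the expectation. The limit tends to $0$ as $k\to\infty$, by dominated convergence. Since $\hat\sigma_n^2\to\sigma^2$, this proves (2.3). Proposition 1 and (2.4) now give the first assertion.

For $|x_i-x|\le Ah$,

$$|g_n(x_i)-g_n(x)-g_n'(x)(x_i-x)|=\Big|\int_x^{x_i}\{g_n'(t)-g_n'(x)\}\,dt\Big|\le Ah\cdot2Ah\,r_n(x).$$

Multiplying by $a_i$ and summing, we get

$$|D_n(x)|\le C\Big|\sum_i a_i(x_i-x)\Big|+2A^2c^2r_n(x),$$

and (2.2) gives the second assertion.

If $D_n(x)\to0$, then $Z_n^*(x:c)\xrightarrow{d}N_x$ by the first assertion. Conversely, if this convergence holds, then $D_n(x)$ is bounded by tightness. Each of its limit points is a shift preserving $N_x$, and so equals $0$.

(b) By (a), $(\Delta_n-2A^2c^2r_n)^+\to0$ almost everywhere, and this function is at most $1$. Fubini's theorem gives $\int_0^1r_n(x)\,dx\le\eta_n$. Hence

$$\int_0^1\Delta_n(x)\,dx\le2A^2c^2\eta_n+o(1)\to0.\qquad∎$$

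By Proposition 1, part (b) remains true if $N_x$ is replaced by the actual distribution of $Z_n(x:c)$. This is the consistency of the bootstrap. The proof also works along any subsequence. Therefore, if the limits in A.4 hold only in probability, (b) holds in probability.

Each of several additional conditions restores the conclusion in its printed form.

**Corollary 1.** *Under the hypotheses of part (b), $Z_n^*(x:c)\xrightarrow{d}N_x$ at almost every $x$, along the whole sequence, for almost every outcome satisfying one of the following:*

*(i) $g_n''\to0$ uniformly on compact subsets of $(0,1)$;*

*(ii) $\eta_n=o(n^{-1/5})$;*

*(iii) $g_n''\to0$ almost everywhere, and $G_m=\sup_{n\ge m}|g_n''|$ is integrable for some $m$.*

**Proof.** By (a), it suffices that $r_n\to0$ almost everywhere. This is immediate under (i). Under (ii), use $r_n\le\eta_n/(2Ah)$. Under (iii), Lebesgue's differentiation theorem gives $\limsup_n r_n\le G_m$ almost everywhere for all large $m$, and $G_m\downarrow0$ almost everywhere. ∎

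## 3. NECESSITY OF THE CORRECTIONS

### 3.1 Mode of convergence

We adapt the familiar moving bump which separates $L^1$ convergence from almost everywhere convergence.

**Proposition 2.** *Let $K$ have bounded variation and let $\theta=0$. There are smooth initial estimates satisfying A.4, with $\eta_n=O(n^{-1/5})$, such that with probability one $Z_n^*(x:c)\xrightarrow{d}N_x$ fails at every $x\in(0,1)$.*

**Proof.** Choose a smooth, compactly supported $\psi$ with $\psi(u)=u^2$ for $|u|\le A+1$. Write $h_n=cn^{-1/5}$, let $z_n$ be the fractional part of $h_1+\dots+h_n$, and set

$$\hat\theta_n(t)=g_n(t)=h_n^2\,\psi((t-z_n)/h_n).$$

Then $\eta_n\le h_n\int|\psi''|$ and $|\hat\sigma_n-\operatorname{sd}(\epsilon_i)|\le\sup|g_n|\to0$, so A.4 holds.

Since $h_n\to0$ and $\sum h_n=\infty$, each $x\in(0,1)$ satisfies $|x-z_n|\le h_n$ for infinitely many $n$. For these $n$, $g_n(t)=(t-z_n)^2$ whenever $|t-x|\le Ah_n$. Along them, Lemma 1 gives

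$$D_n(x)=\sum_i a_i(x_i-x)^2+2(x-z_n)\sum_i a_i(x_i-x)\to c^2K_2>0 .$$

Now apply part (a) of the Theorem. ∎

Here $D_n(x)$ is nonrandom, so reading the printed conclusion as convergence in probability at fixed $x$ does not rescue it. The example also shows that $o$ cannot be replaced by $O$ in Corollary 1(ii).

The step that fails in Kim's argument is the lemma on the bias. At a regular point, the bootstrap mean of $h^{-2}\{\hat\theta_n^*(x:h)-\hat\theta_n(x)\}$ is $\mu(x)+c^{-2}D_n(x)+o(1)$, and that lemma asserts that it tends to $\mu(x)$. Part (a) thus gives the printed conclusion at exactly those regular points where the lemma is correct.

### 3.2 Condition on the kernel

Regularity is forced by three test functions, the same three as in Korovkin's approximation theorem.

**Proposition 3.** *Let the errors be $\pm1$ with equal probabilities, and take $\hat\theta_n=\theta$, so that A.4 holds. Fix an outcome with $\bar\epsilon=n^{-1}\sum_i\epsilon_i\to0$ and a point $x\in(0,1)$. If $Z_n^*(x:c)$ is defined for large $n$ and converges in distribution to $N_x$ for each of $\theta(t)=1,\ t,\ t^2$, then $x$ is regular.*

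**Proof.** In all three cases $\hat\epsilon_i=\epsilon_i-\bar\epsilon$. Thus $\hat\sigma_n^2=1-\bar\epsilon^2\to1$ and $|\varphi_n(s)|^2=1-\hat\sigma_n^2\sin^2s$. Convergence for $\theta=1$ gives

$$\prod_i\{1-\hat\sigma_n^2\sin^2(sa_i)\}\to e^{-Rs^2/c},$$

uniformly for bounded $s$. At $s=\pi/(2\max_i a_i)$, the product is at most $1-\hat\sigma_n^2\to0$. These values of $s$ therefore have no bounded subsequence, which means that $\max_i a_i\to0$. Taking logarithms at $s=1$ then gives $\sum_i a_i^2\to R/c$.

The other two test functions only shift $Z_n^*(x:c)$, so the shifts must converge to the stated means:

$$\sum_i a_i(x_i-x)\to0,\qquad \sum_i a_i(x_i^2-x^2)\to c^2K_2 .$$

Subtracting $2x$ times the first limit from the second completes (2.2). ∎

Consequently, part (b) covers every kernel for which the printed conclusion holds even in these three cases. It remains to show that A.2 alone does not imply regularity. We use a lacunary series of Weierstrass type.

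**Proposition 4.** *For $c=A=1$, there is a kernel satisfying A.2, continuous on $[-1,1]$, for which almost no $x$ is regular.*

**Proof.** The function $V(u)=\sum_{j\ge0}2^{-j}\sin(2\pi16^ju)$ is continuous, odd and $1$-periodic, with $|V|\le2$, $V(1/2)=0$ and $V(1/4)=1$. On $[-1,1]$ define

$$K(u)=\kappa\big\{5+u^{-1}V(u)\,\mathbf 1(|u|\ge1/2)\big\},$$

where $\kappa>0$ makes the integral equal to $1$. This kernel is even, positive and continuous on $[-1,1]$.

Let $x\in(0,1)$ be irrational and let $n=32^k$ with $k$ large. Then $h=2^{-k}$ and $u_i=(i-nx)/M$, where $M=16^k$. Modulo $1$, the $u_i$ with $1/2\le|u_i|\le1$ form a complete grid of $M$ equally spaced points. Summing $V$ over them cancels the terms with $j<k$ and leaves $-M2^{-k}V(nx)$. Also $\sum_{|u_i|\le1}u_i=O(1)$ and $\sum_iK(u_i)\sim M$. Hence

$$\sum_i a_i(x_i-x)=2^k\,\frac{\sum_iu_iK(u_i)}{\sum_iK(u_i)}=-\kappa V(32^kx)+o(1).$$

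For almost every $x$, the base $32$ expansion contains every finite block of digits, so the sequence $32^kx$ is dense modulo $1$. Since $V(1/4)=1$, the third limit in (2.2) fails at every such $x$. ∎

## 4. CONCLUSION

Under Kim's hypotheses, the error of the initial estimate has bounded slope. This bound dominates the residuals, which gives the normal limit, and it removes the linear part of the bootstrap bias. The remaining error is controlled by a local average of $|\hat\theta_n''-\theta''|$.

For kernels of bounded variation, and more generally whenever almost every point is regular, the bootstrap is therefore consistent in measure. No moment beyond the second and no continuity of $\theta''$ is required. Almost everywhere convergence of the whole sequence is false in general, but holds under any of the conditions of Corollary 1. We make no claim about Kim's corollary on bandwidth selection, which concerns integrated moments and requires control near the boundary.
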